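# Sampling Limits for Anomaly Maps in Planar Networks with Shortest-Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomographic maps of nominal and anomalous traffic are built from link counts and a subset of origin-destination (OD) flow counts. This paper bounds how many flows can go unsampled if *every* placement of $k$ anomalies in a time slot is to be identified. The network is planar with $N$ nodes, each flow follows a unique shortest path, and the data are noise free. For $k=2$, at most $O(N^{5/3}\log N)$ of the $N(N-1)$ flows can be skipped in any slot, whatever the estimator, even if the nominal traffic is known. This is tight up to the logarithm. On explicit bounded-degree planar networks, nuclear- plus $\ell_1$-norm minimization recovers sufficiently incoherent low-rank traffic and any two anomalies per slot while skipping $\Omega(N^{5/3})$ flows per slot, provided the horizon is long enough and no flow is anomalous too often. For every fixed $k\ge2$, the best exponent over planar networks lies between $\frac32+\frac1{4k-2}$ and $\frac32+\frac1{4\lfloor k/2\rfloor+2}$.

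**Index Terms:** Network tomography, traffic anomalies, sparsity, low rank, planar graphs, shortest paths.

## I. Introduction

Operators have two main views of their traffic. Link counts are cheap, but each one mixes many OD flows. Flow counts are direct, but a network with $N$ routers has about $N^2$ flows. It is therefore important to know how many flow counts the link counts can replace.

Mardani and Giannakis [1] combine the two in a convex program that returns low-rank nominal traffic and sparse anomalies, extending the link-only method of [2]. Their aim is to use a small subset of flow counts. Their recovery conditions involve angles between subspaces that depend on the routing, the samples and the true traffic. They leave open which realistic networks satisfy such conditions [1, Remark 1], and how few sampled flows can assure accurate estimation.

Other work does not settle these questions. Sparse path flows are recovered from link counts in numerical experiments in [3]. Compressive sensing over graphs [4] treats the transposed problem, in which paths are the measurements. Extremal bounds for matrices with no small set of dependent columns [5] assume columns of bounded weight, whereas routes can be long. Counting equations reveals no obstacle, since four generic linear measurements identify two anomalies among any number of flows.

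The present work studies guarantees that hold for every placement of $k$ anomalies, in planar networks with unique shortest paths. Let $M_k(N)$ be the largest number of flows that any such network can leave unsampled in a slot. The results are

$$
c_0N^{5/3}\le M_2(N)\le CN^{5/3}\log N \tag{1}
$$

and, for all $k\ge2$,

$$
\frac{c_0N^{\frac32+\frac1{4k-2}}}{k^6\log^{10}N}\le M_k(N)\le CN^{\frac32+\frac1{4\lfloor k/2\rfloor+2}}\log N, \tag{2}
$$

for large $N$ and absolute constants $c_0,C>0$. Thus, in this setting, no improvement of the analysis or the estimator of [1] can protect against two arbitrary anomalies unless the sampled fraction tends to one. On the networks constructed for (1), the estimator of [1] attains the best possible saving up to a logarithm. The bounds in (2) also match up to logarithmic factors, at $N^{3/2}$, when $\log N\le k\le\log^{O(1)}N$. No earlier bounds of this kind appear to be known.

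Several tools are borrowed. The converse uses planar divisions [6] and the fact that two distance profiles along a face cannot alternate. The latter underlies the metric compression of Li and Parter [7] and recent distance labels [8]. The new step turns this fact into a partition of the flows into groups that share a router and have few origins. The constructions use the digital line segments of Christ, Pálvölgyi and Stojaković [9], arranged so that link counts reveal the traffic on small bundles of routes.

Section II states the problem and Section III the results. Section IV builds the networks, Section V discusses scope, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $(\cdot)'$ denotes transposition. The spectral, nuclear and entrywise norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Vector $\mathbf e_f$ is a coordinate vector. Operator $\mathcal P$ projects onto a subspace or a set of entries, and $\perp$ denotes the complement. Logarithms are binary, and implied constants are absolute.

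## II. Preliminaries and Problem Statement

Consider a directed network with $N$ nodes, $L$ links and $F=N(N-1)$ flows, one per ordered pair of nodes. The following is assumed throughout.

**(A)** The underlying undirected graph is planar. Links have positive weights, and each flow follows the unique minimum-weight path from its origin to its destination.

The columns of the routing matrix $\mathbf R\in\{0,1\}^{L\times F}$ are the incidence vectors of the routes. Over $T$ slots, the nominal traffic $\mathbf X_0$ and the anomalies $\mathbf A_0$, both in $\mathbb R^{F\times T}$, produce the data

$$
\mathbf Y=\mathbf R(\mathbf X_0+\mathbf A_0),\qquad \mathbf Z_\Pi=\mathcal P_\Pi(\mathbf X_0+\mathbf A_0),
$$

where $\Pi$ is the set of sampled flow-time pairs. The noise-free estimator of [1] is

$$
\text{(P)}\quad \min_{\mathbf X,\mathbf A}\ \|\mathbf X\|_*+\lambda\|\mathbf A\|_1\quad\text{s.t.}\quad \mathbf R(\mathbf X+\mathbf A)=\mathbf Y,\ \ \mathcal P_\Pi(\mathbf X+\mathbf A)=\mathbf Z_\Pi .
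$$

Let $S_t:=\{f:(f,t)\notin\Pi\}$ be the set of flows skipped in slot $t$. The question is how large $S_t$ can be if the data must determine every $\mathbf A_0$ with at most $k$ nonzero entries per column.

## III. Sampling Limits and Reconstruction Guarantees

### A. Identifiability

A *null vector on* a set $S$ of flows is a nonzero $\mathbf h$ supported in $S$ with $\mathbf R\mathbf h=\mathbf 0$. Call $S$ *$k$-safe* if every null vector on $S$ has more than $2k$ nonzero entries. The usual spark criterion [10] takes the following form.

**Lemma 1.** *Given $\mathbf X_0$, the data determine every $\mathbf A_0$ with at most $k$ nonzero entries per column if and only if every $S_t$ is $k$-safe.*

*Proof.* Two distinct anomaly vectors give the same data in slot $t$ exactly when their difference is a null vector on $S_t$. The differences of $k$-sparse vectors are exactly the $2k$-sparse vectors. ∎

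Formally, $M_k(N)$ is the largest size of a $k$-safe set over all $N$-node networks obeying (A).

### B. Main Results

**Theorem 1 (Converse).** *There is an absolute constant $C$ such that the following holds under (A). Let $k\ge2$ and $j:=\lfloor k/2\rfloor$. If*

$$
|S|>CN^{\frac32+\frac1{4j+2}}\log N,
$$

*then two distinct nonnegative vectors supported in $S$, each with at most $k$ nonzero entries, have the same link counts. In particular, $S$ is not $k$-safe.*

In the next two theorems, $c_0>0$ is an absolute constant and $N$ is any integer above an absolute threshold. Both networks obey (A), have maximum degree at most five, and use only minimum-hop routes.

**Theorem 2 (Two anomalies).** *There is an explicit $N$-node network with at least $c_0N^{1/3}$ disjoint sets of flows, each of size between $c_0N^{5/3}$ and $N^{5/3}$, such that every null vector on any one of these sets satisfies*

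$$
\|\mathbf h\|_1>4\|\mathbf h\|_\infty . \tag{3}
$$

*In particular, each set is $2$-safe.*

**Theorem 3 (Any number of anomalies).** *There is an $N$-node network that has, for every $k\ge2$, at least $c_0N^{1/3}$ disjoint $k$-safe sets, each of size between $c_0N^{\frac32+\frac1{4k-2}}/(k^6\log^{10}N)$ and $N^{5/3}$.*

Theorems 1–3 give (1) and (2).

### C. Exact Recovery via Convex Optimization

Having many disjoint sets allows the skipped flows to change over time, so that $\mathbf X_0$ need not be known. Let $\mathbf X_0=\mathbf U_0\boldsymbol\Sigma_0\mathbf V_0'$ be a singular value decomposition of rank $r\ge1$. Call $\mathbf X_0$ *$\mu$-incoherent* if the rows of $\mathbf U_0$ and $\mathbf V_0$ have squared norms at most $\mu r/F$ and $\mu r/T$, respectively.

**Proposition 1.** *Let $\mathbf X_0$ be $\mu$-incoherent, and let $E:=\Pi^\perp\cup\operatorname{supp}(\mathbf A_0)$ occupy at most a fraction $1/(12\mu r)$ of each row and each column. For $\lambda=3\mu r/\sqrt{FT}$, every solution of (P) has $\hat{\mathbf X}=\mathbf X_0$.*

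**Corollary 1.** *There is an absolute $c_1\in(0,1/24]$ such that the following holds. Let $S_t$ cycle through the sets of Theorem 2 (with $k=2$) or of Theorem 3 (with $k\le N$). Suppose that:*

- *$T\ge N^{1/3}$;*
- *$\mathbf X_0$ is $\mu$-incoherent with $\mu r\le c_1N^{1/3}$;*
- *$\mathbf A_0$ has at most $k$ nonzero entries per column and at most $T/(24\mu r)$ per row.*

*Take $\lambda$ as in Proposition 1. For Theorem 2, $(\mathbf X_0,\mathbf A_0)$ is the unique solution of (P). For Theorem 3, (P) returns $\mathbf X_0$, and a search over $k$-element supports in each slot then returns $\mathbf A_0$.*

*Proof.* Each flow is skipped in at most a fraction $1/(c_0N^{1/3})+1/T$ of the slots. Each column of $E$ has at most $N^{5/3}+N$ entries. For small $c_1$, Proposition 1 therefore gives $\hat{\mathbf X}=\mathbf X_0$, and Lemma 1 justifies the search. Under (3), a $2$-sparse column $\mathbf a$ and a null vector $\mathbf h$ on $S_t$ obey

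$$
\|\mathbf a+\mathbf h\|_1\ge\|\mathbf a\|_1+\|\mathbf h\|_1-4\|\mathbf h\|_\infty>\|\mathbf a\|_1 ,
$$

so (P) also returns $\mathbf A_0$. ∎

The two anomaly patterns of Theorem 1 occupy a single slot. They lie in the class of Corollary 1, so the converse applies to that same class.

## IV. Networks Approaching the Limits

### A. Staged Grids

Fix integers $n,J$ and divisors $\sigma_1,\dots,\sigma_{J-1}$ of $n$, and put $\sigma_0=\sigma_J=n$. A *stage of order $\sigma$* consists of $\sigma$ consecutive layers with *prices* $n/\sigma,2n/\sigma,\dots,n$. From left to right, place stages of orders

$$
\sigma_{J-1},\dots,\sigma_1,\sigma_0,\sigma_1,\dots,\sigma_{J-1}.
$$

Number the left and right stages outward, the middle stage being stage $0$ on both sides. Let $W$ be the total number of layers.

The nodes are the integer points $(x,\eta)$ with $0\le x\le W$ and height $|\eta|\le2W$. There are at most $10W^2$ of them. Layer $x$ joins $(x-1,\eta)$ to $(x,\eta)$ by a *flat* edge, and to $(x,\eta+1)$, if present, by a *rising* edge. This graph is planar. Pendant paths will be added, including one at a corner that brings the number of nodes to exactly $N$.

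Each edge is a pair of opposite links. A rising edge has weight $1+\text{price}/(2nN)$, and all other edges have weight $1$. The extra weight of any simple path is below $1/2$, so shortest paths have the minimum number of hops.

For $0\le a,b<J$ and $0\le y,\theta<n$, the *track* $(a,y,\theta,b)$ is the left-to-right path that

- traverses left stages $a,\dots,1$, the middle stage, and right stages $1,\dots,b$;
- enters the middle stage at height $y$;
- rises exactly in the layers of price at most $\theta$.

This is a weighted version of the total-order rule of [9].

**Lemma 2.** *Each track is the unique shortest path between its endpoints. Distinct tracks have distinct pairs of endpoints.*

*Proof.* A minimum-hop competitor crosses the same layers and rises equally often. The layers in which the track rises are strictly cheaper than the others, so any other choice costs more. The endpoints thus determine the path. The path determines $a$, $b$ and $y$, and its rise in the middle stage is $\theta$. ∎

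A sufficiently small perturbation of the weights makes all other shortest paths unique, while preserving Lemma 2 and the minimum-hop property. Hence (A) holds.

### B. What the Link Counts Reveal

Consider a set $S$ of flows, each following a track, possibly extended along pendant paths at its ends. Call $V\subseteq S$ *visible* if $\sum_{f\in V}h_f=0$ for every null vector $\mathbf h$ on $S$.

**Lemma 3.** *Let $0\le a_0<a_1\le J$. Suppose $\sigma$ divides $\sigma_{a_0}$ and $\sigma_{a_1}$, and $\sigma_e$ divides $\sigma$ for $a_0<e<a_1$. Then the flows with $a_0\le a<a_1$, a given value of $\lfloor\theta\sigma/n\rfloor$, and a given height on entering left stage $a_0$ form a visible set. The same holds on the right, with $b$ in place of $a$ and the height on leaving right stage $a_0$.*

*Proof.* In a stage of order $\sigma_e$, a track rises in the first $\lfloor\theta\sigma_e/n\rfloor$ layers and then stays flat. The rising link that leaves height $\eta+l-1$ in the $l$-th layer carries exactly the flows with entry height $\eta$ and rise at least $l$. The flat link at height $\eta$ in the first layer carries those with entry height $\eta$ and rise zero. By subtraction, the flows crossing a stage with a given entry height and rise form a visible set.

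The rise in stage $a_0$ determines $\lfloor\theta\sigma/n\rfloor$. Hence the set in the statement is visible if the restriction $a<a_1$ is dropped.

For a flow with $a\ge a_1$, the entry height and rise in stage $a_1$ determine $\lfloor\theta\sigma/n\rfloor$ and all intermediate rises. They therefore determine the entry height in stage $a_0$. So the flows to be excluded form a disjoint union of visible sets, and can be subtracted. The right side is handled in the same way, since entry height and rise are equivalent to exit height and rise. ∎

### C. The Design for Two Anomalies

For a prime $p$, take $n=p^3$, $J=p+1$ and $\sigma_1=\dots=\sigma_p=p^2$, so that $W=3p^3$. Use the $p^8$ tracks with $1\le a,b\le p$. Writing $\bar\theta:=\lfloor\theta/p\rfloor$, such a track starts at height $y-a\bar\theta$ and ends at height $y+\theta+b\bar\theta$.

At each node where one of these tracks starts or ends, attach one pendant path of $p^2$ new nodes indexed by $\mathbb F_p^2$. There are $O(p^6)$ nodes in total, so Bertrand's postulate allows $p=\Theta(N^{1/6})$. Assign to each track the shift

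$$
\phi:=\big(ab,\ (a+b)\theta\big)\bmod p . \tag{4}
$$

For $z\in\mathbb F_p^2$, define $S^{(z)}$ as follows. For each track and each $i\in\mathbb F_p^2$, include the flow from node $i$ of the pendant path at its start to node $i+z+\phi$ of the pendant path at its end. By Lemma 2, these $p^2$ sets are disjoint, and each has $p^{10}$ flows. The bilinear shift follows the classical finite-field method for avoiding four-cycles. Appendix B proves (3).

### D. The Design for $k$ Anomalies

Take $n=J=2^u$, and let $\sigma_a$ be the largest power of two dividing $a$; a similar dyadic pattern is used in [9]. Then $W=(u+1)n$. Choose the largest $u$ with $10W^2\le N$, so that $N=\Theta(u^2n^2)$. The $n^4$ tracks themselves are the candidate flows.

For each level $\nu=0,\dots,u$, the *left label* of a track is

$$
\Big(\lfloor a/2^\nu\rfloor,\ \ \lfloor\theta2^\nu/n\rfloor,\ \ \text{height on entering left stage }2^\nu\lfloor a/2^\nu\rfloor\Big).
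$$

The *right label* is defined likewise from $b$ and the exit height. Labels are compared only on the same side and level. By Lemma 3 with $\sigma=2^\nu$, the tracks with a given label form a visible set. Appendix C uses this to extract $k$-safe sets.

## V. Practical Considerations

**Random sampling.** Theorem 1 holds for every $\Pi$. Suppose flows are sampled independently at rate $\pi$. For a slot to be $2$-safe with probability at least $1/2$, one needs $1-\pi=O(N^{-1/3}\log N)$.

**Nearly planar networks.** Suppose that deleting $w$ nodes makes the network planar. The proof of Theorem 1 applies to the flows avoiding those nodes. For flows through one of them, split the origins into groups of size at most $\lceil N^{j/(j+1)}\rceil$ and apply Lemma 4 below. This adds $O(wN^{1+1/(j+1)})$ to the bound. For $k=2$, the order of the bound is unchanged when $w\le N^{1/6}$.

**Scope.** The converse concerns worst-case anomaly locations and single-path routing. It does not exclude small samples for a particular or random support, which the conditions of [1] can also address. Nor does it cover the multipath routing allowed there. Theorems 2 and 3 concern specially built networks, and a given planar network may allow far fewer flows to be skipped.

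## VI. Conclusions and Future Work

In the best planar networks with unique shortest paths, link counts can replace $N^{5/3}$ flow counts per slot, up to a logarithm, while protecting against two arbitrary anomalies. The convex estimator of [1] attains this order. As $k$ grows, the optimal exponent tends to $3/2$ at rate $\Theta(1/k)$.

Three questions remain open: whether the logarithm in (1) is needed, what the exact exponent is for fixed $k\ge3$, and whether (P) alone can attain the lower bound in (2) for $k\ge3$.

## Appendix

### A. Proof of Theorem 1

Call $S$ *collision free* if no null vector on $S$ is a sum of at most $2j$ vectors $\mathbf e_f-\mathbf e_{\tilde f}$. The positive and negative parts of such a null vector each have at most $2j\le k$ nonzero entries. It therefore suffices to bound collision-free sets. To allow induction, only the flows in $S$ are required to have unique shortest paths.

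**Lemma 4.** *Suppose the routes of a collision-free set $S$ share a node $v$, and $S$ has $n_o$ origins and $n_d$ destinations. Then $|S|\le n_d+2n_o^{1+1/j}$.*

*Proof.* For each destination $d$, join its origins by an auxiliary path whose edges are labeled $d$. This gives a multigraph with $n_o$ vertices and $|S|-n_d$ edges.

If the bound fails, repeatedly deleting vertices of degree at most $n_o^{1/j}+1$ leaves a nonempty subgraph. That subgraph has a cycle of length at most $2j$, since otherwise a ball of radius $j$ would have more than $n_o$ vertices. Parallel edges count as a cycle.

Let the cycle have vertices $o_i$ and labels $d_i$, and set

$$
\mathbf h:=\sum_i\big(\mathbf e_{(o_i,d_i)}-\mathbf e_{(o_{i+1},d_i)}\big).
$$

The edges with any one label form a forest, so $\mathbf h\ne\mathbf 0$. Each route is the unique shortest path to $v$ followed by the unique shortest path from $v$. Thus $\mathbf R\mathbf h$ telescopes to zero, a contradiction. ∎

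**Step 1: Dividing the network.** The following is [6, Theorem 1 and the remark after it]. For $\varrho$ above an absolute constant, the edges of a biconnected triangulated plane graph with $N>\varrho$ nodes can be covered by $O(N/\varrho)$ connected subgraphs, called regions. Each region has:

- at most $\varrho$ nodes;
- $O(\sqrt\varrho)$ boundary nodes, meaning nodes shared with other regions;
- $O(1)$ holes, meaning faces that are not faces of the whole graph, and its boundary nodes lie on these holes.

Triangulate the underlying graph and apply this result. There are three types of flows in $S$.

1. The origin is a boundary node. There are $O(N^2/\sqrt\varrho)$ such flows.
2. The route has no boundary node, and so lies in one region.
3. The route starts at a nonboundary node of a region $P$ and stays in $P$ up to its first boundary node, called its *gate*.

Steps 2–4 count flows of the third type. Assign each boundary node of $P$ to one hole containing it, and fix a hole. List its assigned nodes as $v_1,\dots,v_g$ in order of first appearance around the hole, where $g=O(\sqrt\varrho)$.

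Make every edge of $P$ usable in both directions, giving each missing link a weight above the total weight of the network. Let $d_P$ be the resulting distance in $P$, and let $\operatorname{dist}$ be the distance in the network. For any flow $(o,d)\in S$ with $o\in P$, and any $v\in P$,

$$
d_P(o,v)+\operatorname{dist}(v,d)\ge\operatorname{dist}(o,d). \tag{5}
$$

Equality holds at the gate. By uniqueness, it can hold only at nodes of the route.

**Step 2: Ordering the origins.** For $o\in P$, put $\delta_l(o):=d_P(o,v_{l+1})-d_P(o,v_l)$ for $l<g$, and $\delta_g(o):=0$. The next lemma is a weighted form of the forbidden configuration in [7].

**Lemma 5.** *For $o,\tilde o\in P$, the sequence $\delta_l(o)-\delta_l(\tilde o)$ has no four terms of strictly alternating sign.*

*Proof.* Let $D(v):=d_P(o,v)-d_P(\tilde o,v)$. By the triangle inequality, $D\le D(v)$ along a shortest path from $o$ to $v$, and $D\ge D(v)$ along one from $\tilde o$ to $v$.

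Suppose four signs alternate. After possibly exchanging $o$ and $\tilde o$, five of the $v_l$, taken in order, have values $D_0<D_1>D_2<D_3>D_4$. If $D_1\le D_3$, keep the first four, and otherwise keep the last four.

In either case, two low nodes alternate around the hole with two high nodes, and both low values are strictly below both high values. The low nodes are connected through $o$ and the high nodes through $\tilde o$, by disjoint subgraphs. This is impossible for alternating nodes on a face of a plane graph. ∎

For $l=1,\dots,g$, sort the nodes of $P$ by increasing $\delta_l$. Break ties by the preceding order, and arbitrarily when $l=1$. Let $\operatorname{pos}_l(o)\in\{0,\dots,\varrho-1\}$ be the position of $o$. By Lemma 5, two nodes exchange order at most three times. Hence

$$
\sum_{l<g}|\operatorname{pos}_{l+1}(o)-\operatorname{pos}_l(o)|\le3\varrho . \tag{6}
$$

Define the *speed* of $(o,i)$ as $\max_{l\ne i}|\operatorname{pos}_l(o)-\operatorname{pos}_i(o)|/|l-i|$, or zero if $g=1$. For each $o$ and each $\tau>0$,

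$$
\#\{i:\operatorname{speed}(o,i)>\tau\}\le6\varrho/\tau . \tag{7}
$$

This is the usual maximal inequality. Take the leftmost index $i$ with a witness $l>i$, cover $[i,l)$, and repeat among the indices at least $l$. The resulting intervals are disjoint, so by (6) their total length is at most $3\varrho/\tau$. Witnesses to the left are treated symmetrically.

**Step 3: Forming buckets.** Let $m_0:=\lceil\sqrt\varrho\rceil$. The *class* of a flow with origin $o$ and gate $v_i$ is the least $m\in\{m_0,2m_0,4m_0,\dots\}$ with $\operatorname{speed}(o,i)\le m$. There are $O(\log N)$ classes. Within class $m$, put the flow in the *bucket* $(i,\beta)$, where $\beta:=\lfloor\operatorname{pos}_i(o)/m\rfloor$. The flows of a bucket share a node and have at most $m$ origins.

**Lemma 6.** *Within one class, each destination occurs in $O(\sqrt\varrho)$ buckets.*

*Proof.* Let $(o,d)$ and $(\tilde o,d)$ have class $m$ and buckets $(i,\beta)$ and $(\tilde\imath,\tilde\beta)$, with $i<\tilde\imath$. By (5),

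$$
\begin{aligned}
d_P(o,v_i)+\operatorname{dist}(v_i,d)&\le d_P(o,v_{\tilde\imath})+\operatorname{dist}(v_{\tilde\imath},d),\\
d_P(\tilde o,v_{\tilde\imath})+\operatorname{dist}(v_{\tilde\imath},d)&\le d_P(\tilde o,v_i)+\operatorname{dist}(v_i,d).
\end{aligned}
$$

Equality in the first line puts $v_{\tilde\imath}$ after $v_i$ on a route to $d$, so that $\operatorname{dist}(v_{\tilde\imath},d)<\operatorname{dist}(v_i,d)$. Equality in the second gives the reverse. At least one line is therefore strict.

Adding the two lines shows that $\delta_l(o)>\delta_l(\tilde o)$ for some $l\in[i,\tilde\imath)$. Since both speeds are at most $m$,

$$
\operatorname{pos}_{\tilde\imath}(\tilde o)\le\operatorname{pos}_l(\tilde o)+m(\tilde\imath-l)<\operatorname{pos}_l(o)+m(\tilde\imath-l)\le\operatorname{pos}_i(o)+m(\tilde\imath-i).
$$

Thus $\tilde\beta\le\beta+\tilde\imath-i$, and so $2\tilde\imath-\tilde\beta>2i-\beta$. It follows that $(i,\beta)\mapsto2i-\beta$ is injective on the buckets containing $d$. This map takes at most $2g+\varrho/m=O(\sqrt\varrho)$ values. ∎

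**Step 4: Counting.** Class $m$ involves $O(\varrho^2/m)$ pairs $(o,i)$. This follows from (7) for $m>m_0$, and from the trivial bound $\varrho g$ for $m=m_0$. Summing over the buckets of class $m$ gives $\sum n_o=O(\varrho^2/m)$, while Lemma 6 gives $\sum n_d=O(N\sqrt\varrho)$. By Lemma 4 and $n_o\le m$, the number of flows in the class is

$$
O\big(N\sqrt\varrho+\varrho^2m^{1/j-1}\big)=O\big(N\sqrt\varrho+\varrho^{3/2+1/(2j)}\big).
$$

This is $O(N\sqrt\varrho)$ when $\varrho\le N^{2j/(2j+1)}$.

Let $\Psi(N)$ be the largest size of a collision-free set in a planar network with at most $N$ nodes. Flows of the second type remain unique shortest paths in their region. Summing over classes, holes and regions yields, for such $\varrho$ and an absolute $C_1\ge1$,

$$
\Psi(N)\le C_1\frac{N^2\log N}{\sqrt\varrho}+C_1\frac N\varrho\,\Psi(\varrho).
$$

Put $\gamma:=\frac32+\frac1{4j+2}$, $\epsilon:=1/(4C_1^2)$ and $\varrho:=\lfloor\epsilon N^{2j/(2j+1)}\rfloor$. This choice is admissible for $N$ above an absolute constant, and the first term is $O(N^\gamma\log N)$.

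If $\Psi(\varrho)\le C\varrho^\gamma\log\varrho$, the second term is at most

$$
C_1C(\varrho/N)^{\gamma-1}N^\gamma\log N\le C_1C\sqrt\epsilon\,N^\gamma\log N=\tfrac C2N^\gamma\log N .
$$

Choose $C$ large enough to cover the first term and the small values of $N$. Induction gives $\Psi(N)\le CN^\gamma\log N$. ∎

### B. Proof of Theorem 2

The sizes were established in Section IV-C, so only (3) remains. Suppose $\mathbf h$ is a null vector on $S^{(z)}$ with $\|\mathbf h\|_1\le4|h_f|$ for some flow $f=(o,d)$. Changing sign if necessary, take $h_f>0$.

**Step 1: Reduction to four-cycles.** Origins and destinations lie on opposite sides of the grid, so $S^{(z)}$ is the edge set of a simple bipartite graph. By flow conservation, $\mathbf h$ sums to zero at each vertex of this graph.

Orient positive edges from origin to destination and negative edges backward. The magnitudes of the entries of $\mathbf h$ then form a circulation, which decomposes into directed cycles $\mathcal C$ with weights $w_{\mathcal C}>0$. Hence

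$$
\|\mathbf h\|_1=\sum_{\mathcal C}w_{\mathcal C}|\mathcal C|\ge4\sum_{\mathcal C\ni f}w_{\mathcal C}=4h_f .
$$

Equality must hold, so every $\mathcal C$ is a four-cycle through $f$. Write its other edges as $f_1=(o,\tilde d)$, $f_2=(\tilde o,d)$ and $f_3=(\tilde o,\tilde d)$.

The nodes $o$ and $\tilde o$ lie on different pendant paths. Otherwise $f$ and $f_2$ would share a track and a destination, and therefore an origin. Likewise, $d$ and $\tilde d$ lie on different pendant paths.

**Step 2: Locating the cycles.** For a visible set $V$, put

$$
\Delta_V(\mathcal C):=1_V(f)-1_V(f_1)-1_V(f_2)+1_V(f_3).
$$

Then $\sum_{\mathcal C}w_{\mathcal C}\Delta_V(\mathcal C)=0$. Consequently, if $\Delta_V\ge0$ on all cycles of the decomposition, then $\Delta_V=0$ on all of them.

Let $f$ have track $(a,y,\theta,b)$. By Lemma 3, three sets are visible:

- $V_1$, the flows with the same $(a,y,\bar\theta)$ as $f$;
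- $V_2$, the flows with the same $(b,y+\theta,\bar\theta)$;
- $V_3$, the flows with the same $(y,\theta)$.

For $V_1$ and $V_2$, use adjacent stages and $\sigma=p^2$. For $V_3$, use $a_0=0$, $a_1=J$ and $\sigma=n$.

All flows in $V_1$ start on the pendant path of $o$, so $f_2,f_3\notin V_1$. Thus $\Delta_{V_1}\ge0$, which forces $f_1\in V_1$. Similarly, $f_2\in V_2$. In every cycle, the tracks therefore have the form

$$
f_1:\ (a,y,\theta_1,\tilde b),\qquad f_2:\ (\tilde a,\ y+\theta-\theta_2,\ \theta_2,\ b),\qquad\bar\theta_1=\bar\theta_2=\bar\theta .
$$

By comparing endpoints and using Lemma 2, the track of $f_3$ is

$$
(\tilde a,y,\theta_1,\tilde b)\ \text{ if }\theta_2=\theta,\qquad(\tilde a,\ y+\theta-\theta_2,\ \theta_2,\ \tilde b)\ \text{ if }\theta_1=\theta. \tag{8}
$$

In particular, $f_1,f_2\in V_3$ implies $f_3\in V_3$. Hence $\Delta_{V_3}\ge0$ on all cycles, and so $\Delta_{V_3}=0$. This forces $\theta_1=\theta$ or $\theta_2=\theta$.

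**Step 3: The shifts do not close.** For each flow, the destination index minus the origin index is $z+\phi$. Around a four-cycle, this gives

$$
\phi(f)-\phi(f_1)-\phi(f_2)+\phi(f_3)=0\quad\text{in }\mathbb F_p^2 .
$$

By (4) and (8), the left side equals

$$
(a-\tilde a)\,(b-\tilde b,\ \theta-\theta_1)\ \text{ if }\theta_2=\theta,\qquad(b-\tilde b)\,(a-\tilde a,\ \theta-\theta_2)\ \text{ if }\theta_1=\theta .
$$

In each case the scalar and the vector are both nonzero, because the tracks of $f_1$ and $f_2$ differ from that of $f$. All the differences have magnitude below $p$, so the product is nonzero modulo $p$. This contradiction proves (3). ∎

### C. Proof of Theorem 3

Call a nonempty set of tracks a *knot* if every label of every member is shared with another member, and the graph joining members that share a label is connected.

By visibility, no label occurs exactly once in the support of a null vector. Each connected component of that support is therefore a knot. A set containing no knot of size at most $2k$ is thus $k$-safe.

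**Lemma 7.** *For $2\le m\le2k$, there are at most $n^2(Bn)^m$ knots of size $m$, where $B:=4(4k(u+1))^3$.*

*Proof.* Number the members of a knot $1,\dots,m$. Let $P_\nu$ and $\tilde P_\nu$ be their partitions by left and right labels at level $\nu$. Each has at most $m/2$ blocks. With $\vee$ denoting the finest common coarsening, define

$$
G_\nu:=\bigvee_{i\le\nu}P_i,\qquad\tilde G_\nu:=\bigvee_{i\le\nu}\tilde P_i,\qquad K_\nu:=\bigvee_{i\ge\nu}(P_i\vee\tilde P_i).
$$

If $P$ refines both $G$ and $K$, then $|G|+|K|\le|P|+|G\vee K|$, where $|\cdot|$ counts blocks. Indeed, the blocks of $P$ are the edges of a bipartite multigraph on the blocks of $G$ and $K$, and this multigraph has $|G\vee K|$ components.

Apply this twice. By connectivity, $G_\nu\vee K_\nu\vee\tilde G_\nu$ has one block, so

$$
|G_\nu|+|K_\nu|+|\tilde G_\nu|\le|P_\nu|+|G_\nu\vee K_\nu|+|\tilde G_\nu|\le|P_\nu|+|\tilde P_\nu|+1\le m+1. \tag{9}
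$$

Record each of the three chains of partitions by a forest on $\{1,\dots,m\}$. Process the relevant labels in increasing level for $G$ and $\tilde G$, and in decreasing level for $K$. Whenever two members in different components share the current label, join them by an edge tagged with its side and level. The third forest is a spanning tree. Specifying a parent and a tag for each nonroot vertex shows that there are at most $(2m(u+1))^{3m}$ triples of forests.

Fix the forests. The bit of $a$ with weight $2^\nu$ is part of every left label of level at most $\nu$, so it is constant on the blocks of $G_\nu$. The same holds for $b$ and $\tilde G_\nu$. The $\nu$-th leading bit of $\theta$ is part of every label of level at least $\nu$, so it is constant on the blocks of $K_\nu$. By (9), there are at most $2^{(u+1)(m+1)}=(2n)^{m+1}$ choices for all the triples $(a,\theta,b)$.

The height in a label is $y$ plus a function of $(a,\theta,b)$, the side and the level. The tagged spanning tree therefore determines all values of $y$ from one of them, which has $n$ choices. Multiplying the three counts proves the lemma. ∎

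Take any collection of at least $n^4/2$ tracks, and retain each independently with probability $q:=n^{1/(2k-1)-1}/(8B^2)$. Put $\zeta:=Bnq=n^{1/(2k-1)}/(8B)$. The expected number of retained knots of size at most $2k$ is at most

$$
n^2\sum_{m=2}^{2k}\zeta^m\le n^3\zeta\sum_{i\ge1}(8B)^{-i}\le\frac{n^3\zeta}{4B}=\frac{qn^4}4 .
$$

Delete one track from each of these knots. At least $qn^4/4$ tracks remain in expectation, so the collection contains a $k$-safe set of size $s:=\lceil qn^4/4\rceil$. Removing that set and repeating gives at least $n^4/(2s)$ disjoint $k$-safe sets.

Since $N=\Theta(u^2n^2)$ and $B=\Theta(k^3u^3)$,

$$
s\ge\frac{n^{3+1/(2k-1)}}{32B^2}\ge\frac{c_0N^{\frac32+\frac1{4k-2}}}{k^6\log^{10}N}.
$$

Also $s\le n^{10/3}/B^2+1\le N^{5/3}$. Hence the number of sets is at least $\frac14\min\{B^2n^{2/3},n^4\}\ge c_0N^{1/3}$. ∎

### D. Proof of Proposition 1

The certificate follows the deterministic approach of [11], [12]. Let $\Phi:=\{\mathbf U_0\mathbf W_1'+\mathbf W_2\mathbf V_0'\}$ and $\kappa:=\mu r/\sqrt{FT}$. Then $\lambda=3\kappa$ and $\|\mathbf U_0\mathbf V_0'\|_\infty\le\kappa$. Every $\mathbf M$ supported on $E$ obeys

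$$
\|\mathbf M\|\le\frac{\|\mathbf M\|_\infty}{12\kappa},\qquad\|\mathcal P_\Phi\mathbf M\|_\infty\le\tfrac14\|\mathbf M\|_\infty . \tag{10}
$$

The first bound holds because $\|\mathbf M\|^2$ is at most the product of the largest absolute row and column sums. For the second, put $\mathbf P_U:=\mathbf U_0\mathbf U_0'$ and $\mathbf P_V:=\mathbf V_0\mathbf V_0'$, so that

$$
\mathcal P_\Phi\mathbf M=\mathbf P_U\mathbf M+\mathbf M\mathbf P_V-\mathbf P_U\mathbf M\mathbf P_V .
$$

The entries of $\mathbf P_U$ and $\mathbf P_V$ have magnitudes at most $\mu r/F$ and $\mu r/T$. Those of the last term have magnitudes at most $\kappa\|\mathbf M\|$. Each of the three terms thus contributes at most $\|\mathbf M\|_\infty/12$.

Any feasible pair has the form $(\mathbf X_0+\mathbf H,\ \mathbf A_0+\mathbf D-\mathbf H)$ with $\mathbf R\mathbf D=\mathbf 0$ and $\mathcal P_\Pi\mathbf D=\mathbf 0$. The pair $(\mathbf X_0,\mathbf A_0+\mathbf D)$ is also feasible, and $\mathbf A_0+\mathbf D$ is supported on $E$. It suffices to show that the second pair is strictly cheaper when $\mathbf H\ne\mathbf 0$.

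By (10) and a Neumann series, there is an $\mathbf M$ supported on $E$ such that $\boldsymbol\Gamma:=\mathbf U_0\mathbf V_0'+\mathbf M-\mathcal P_\Phi\mathbf M$ equals $\lambda\operatorname{sgn}(\mathbf H)$ on $E$, with $\|\mathbf M\|_\infty\le\frac43(\lambda+\kappa)=\frac{16}3\kappa$. Thus $\|\mathbf M\|\le\frac49$. Off $E$, the entries of $\boldsymbol\Gamma$ have magnitude at most $\kappa+\frac43\kappa=\frac79\lambda$. The subgradient inequality for the nuclear norm gives

$$
\begin{aligned}
\|\mathbf X_0+\mathbf H\|_*-\|\mathbf X_0\|_*&\ge\langle\boldsymbol\Gamma,\mathbf H\rangle+\tfrac59\|\mathcal P_{\Phi^\perp}\mathbf H\|_*\\
&\ge\lambda\|\mathcal P_E\mathbf H\|_1-\tfrac79\lambda\|\mathcal P_{E^\perp}\mathbf H\|_1+\tfrac59\|\mathcal P_{\Phi^\perp}\mathbf H\|_* .
\end{aligned}
$$

Moreover,

$$
\|\mathbf A_0+\mathbf D-\mathbf H\|_1-\|\mathbf A_0+\mathbf D\|_1\ge\|\mathcal P_{E^\perp}\mathbf H\|_1-\|\mathcal P_E\mathbf H\|_1 .
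$$

The first pair therefore costs more than the second by at least $\frac29\lambda\|\mathcal P_{E^\perp}\mathbf H\|_1+\frac59\|\mathcal P_{\Phi^\perp}\mathbf H\|_*$. This vanishes only if $\mathbf H$ lies in $\Phi$ and is supported on $E$, in which case (10) forces $\mathbf H=\mathbf 0$. ∎
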